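# Consistency of the Variance of the Reconstruction Error Criterion: A Short Proof with a Comparison to the Original Conditions

Claude

*Autonomous unpublished manuscript*

The variance of the reconstruction error (VRE) criterion selects the number of principal components (PCs) by minimizing an index of the covariance or correlation matrix. Valle, Li, and Qin gave eigenvalue conditions under which the minimum falls at the true number of PCs, and proved them in four separate cases. Here all four cases are read off from one identity, which is obtained by a single subtraction. The theorem for equal noise variances is recovered in full. The theorem for unequal noise variances is proved under a weaker condition on the noise, after correcting a subscript that makes its printed statement false. In particular, PCs added beyond the true number never lower the VRE if the largest noise eigenvalue is at most twice the smallest. Three examples with four sensors compare the conditions.

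## 1. Introduction

Principal component analysis (PCA) is used in process monitoring to detect faults and to reconstruct faulty or missing measurements. These uses require a decision on how many PCs to retain. The available rules include

(1) information criteria, whose consistency was studied by Wax and Kailath¹ and, in high dimensions, by Bai et al.;² (2) cross validation, as in Wold³ and Russo et al.;⁴ and (3) the VRE criterion of Qin and Dunia.⁵

Valle, Li, and Qin⁶ established when the VRE is smallest at the true number of PCs. Their Theorem 1 covers equal noise variances, and their Theorem 2 covers unequal ones. For each theorem, they give one argument against retaining too many PCs and another against retaining too few. These are the only proofs known to the present author. Mnassri et al.⁷ later examined limitations of the VRE and proposed a modified index; the full text of that study was not available for comparison.

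This paper has three aims:

(1) Replace the four arguments by one identity that compares any two numbers of PCs.
(2) Show that the identity also weakens the condition on the noise, and that its constants are the best possible for each such comparison.
(3) Correct the statement of the second theorem.

Section 2 defines the criterion. Section 3 derives the identity and states the theorems. Section 4 gives three examples, and section 5 draws conclusions. The complete proof of both theorems consists of section 3.1 and Appendix A, and it uses no result from ref 6.

## 2. Variance of the Reconstruction Error Criterion

**2.1. PCA Notation.** Let $\mathbf S$ be the covariance matrix of $m$ variables, or their correlation matrix if they have been scaled. Denote its eigenvalues by $\lambda_1\ge\cdots\ge\lambda_m\ge0$, and fix any corresponding orthonormal eigenvectors $\mathbf p_1,\dots,\mathbf p_m$. The first $q$ eigenvalues are attributed to signal and the others to noise, where $1\le q<m$.

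A model with $l$ PCs, $0\le l<m$, has the residual subspace spanned by $\mathbf p_{l+1},\dots,\mathbf p_m$. Let $\xi_1,\xi_2,\dots$ be finitely many unit fault directions with $\xi_i^{\mathrm T}\mathbf S\xi_i>0$. For sensor faults they are the coordinate vectors. Write $\tilde\xi_{il}$ for the projection of $\xi_i$ on the residual subspace, and set

$$w_{ij}=(\mathbf p_j^{\mathrm T}\xi_i)^2,\qquad a_{il}=\|\tilde\xi_{il}\|^2=\sum_{j>l}w_{ij}\tag{1}$$

Thus $a_{il}$ lies in $[0,1]$ and is nonincreasing in $l$. It is the quantity written $\|\mathbf e_{il}\|^2$ in ref 6.

**2.2. The VRE Index.** Suppose that $\mathbf x=\mathbf x^*+f\xi_i$ is observed, where the fault-free part $\mathbf x^*$ has covariance $\mathbf S$. The least-squares estimate of $f$ from the residual of $\mathbf x$ is $\tilde\xi_{il}^{\mathrm T}\mathbf x/a_{il}$. Its error has variance

$$u_{il}=\frac{\tilde\xi_{il}^{\mathrm T}\mathbf S\tilde\xi_{il}}{a_{il}^2}=\frac{1}{a_{il}^2}\sum_{j>l}w_{ij}\lambda_j\tag{2}$$

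If $a_{il}=0$, the fault cannot be reconstructed, and we put $u_{il}=+\infty$. The criterion⁵,⁶ chooses $l$ to minimize

$$\mathrm{VRE}(l)=\sum_i\frac{u_{il}}{\xi_i^{\mathrm T}\mathbf S\xi_i}\tag{3}$$

The denominators are positive and do not depend on $l$. Hence it suffices to compare $u_{il}$ with $u_{iq}$ for one direction at a time, and the subscript $i$ is dropped when the direction is fixed. All comparisons below are pairwise, so the value $l=0$ may be omitted throughout if it is not a candidate.

## 3. Consistency of the VRE Criterion

**3.1. Comparison of Two Models.** Let $k<n$ and $a_n>0$. By eqs 1 and 2,

$$a_k-a_n=\sum_{j=k+1}^{n}w_j,\qquad a_k^2u_k-a_n^2u_n=\sum_{j=k+1}^{n}w_j\lambda_j$$

Multiply the first equation by $(a_k+a_n)u_n$ and subtract it from the second. With $\mu_n=a_nu_n$, the result is

$$\boxed{\;a_k^2\,(u_k-u_n)=\sum_{j=k+1}^{n}w_j\left[\lambda_j-\Big(1+\frac{a_k}{a_n}\Big)\mu_n\right]\;}\tag{4}$$

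By eq 2, $\mu_n$ is a weighted mean of $\lambda_{n+1},\dots,\lambda_m$, so that

$$\lambda_m\le\mu_n\le\lambda_{n+1}\tag{5}$$

In words, adding a block of PCs lowers the error exactly when the weighted mean eigenvalue of the block exceeds $1+a_k/a_n$ times that of the remainder. Both theorems follow by checking the sign of the bracket in eq 4.

**3.2. Equal Noise Variances.** The first statement is Theorem 1 of ref 6.

**Theorem 1.** Let $\mathbf S=\bar{\mathbf S}+\sigma^2\mathbf I$, where $\bar{\mathbf S}$ is positive semidefinite of rank $q$ and has smallest nonzero eigenvalue $\bar\lambda_q$. Then

(1) the VRE attains its minimum at some $l\le q$;

(2) it attains its minimum at $l=q$ if, for every $i$, $a_{iq}>0$ and $\bar\lambda_q\ge\sigma^2a_{il}/a_{iq}$ for all $l<q$.

See Appendix A for the proof. The requirement $a_{iq}>0$ is implicit in ref 6, where the hypothesis divides by this quantity.

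**3.3. Unequal Noise Variances.** Now no structure is imposed on $\mathbf S$. The noise eigenvalues $\lambda_{q+1},\dots,\lambda_m$ are the $\sigma_{q+1}^2,\dots,\sigma_m^2$ of ref 6.

**Theorem 2.** The VRE attains its minimum at $l=q$ if, for every $i$, $a_{iq}>0$ and

(1) $\displaystyle\lambda_m\ge\lambda_{q+1}\,\frac{a_{il}}{a_{iq}+a_{il}}$ for all $l>q$;

(2) $\displaystyle\lambda_q\ge\lambda_{q+1}\Big(1+\frac{a_{il}}{a_{iq}}\Big)$ for all $l<q$.

This is also proved in Appendix A. Four remarks relate it to Theorem 2 of ref 6.

(1) The original first condition is $\lambda_m\ge\lambda_{q+1}a_{il}/a_{iq}$. It implies condition 1, whose denominator is at least as large. The original condition is also imposed at $l=q$, where it would force all noise eigenvalues to be equal. No condition is needed there.

(2) Condition 2 is the one derived in Appendix B of ref 6. The printed statement has $\lambda_l$ in place of $\lambda_q$, and section 4.1 shows that this version is false.

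(3) If $\lambda_{q+1}\le2\lambda_m$, condition 1 holds for every direction. More is true: for $q\le k<n$, each bracket in eq 4 is at most $\lambda_{q+1}-2\lambda_m\le0$. Thus the VRE is nondecreasing for $l\ge q$.

(4) Neither constant can be improved in the comparison it governs. Suppose that $a_k>a_n>0$, that $\lambda_{k+1},\dots,\lambda_n$ all equal $\alpha$, and that $\lambda_{n+1},\dots,\lambda_m$ all equal $\beta$. By eq 4, $u_k-u_n$ has the sign of $\alpha-(1+a_k/a_n)\beta$. For such spectra, the choices $(k,n)=(q,l)$ and $(k,n)=(l,q)$ show that conditions 1 and 2, respectively, are necessary for $u_l\ge u_q$.

**3.4. Estimated Matrices.** The condition in remark 3 involves no noise eigenvectors, which need not converge when they are estimated from data. This gives consistency in the statistical sense.

**Corollary.** Let the fault directions be the $m$ sensor directions, with $m$ fixed. Suppose that $h=\min_ia_{iq}>0$ and

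$$\lambda_{q+1}<2\lambda_m,\qquad\lambda_q>(1+1/h)\,\lambda_{q+1}\tag{6}$$

Then $q$ is the only minimizer of the VRE. If sample matrices $\hat{\mathbf S}_N$ converge almost surely to $\mathbf S$, then almost surely the VRE computed from $\hat{\mathbf S}_N$ selects $q$ for all large $N$.

Appendix B contains the proof.

**3.5. Present Proof versus the Original Proof.** The expansion in eq 2 is due to Valle et al.⁶ They also factor $a_l^2-a_q^2$, inside a six-step chain of estimates in their Appendix B, and that step is the closest antecedent of eq 4. The two proofs differ as follows:

(1) The original proof uses this factorization for $l<q$ only, and bounds $u_l$ and $u_q$ separately for $l>q$. Equation 4 is exact for every pair of models with finite errors, so it serves on both sides of $q$. This is also why condition 1 improves.

(2) Naming the mean $\mu_n$ removes the sums over noise eigenvalues and the nested fractions. The chain becomes one subtraction and one sign check.

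(3) Equal noise variances need no separate calculation.

## 4. Comparisons on Three Examples

Take as eigenvectors the normalized columns of a Hadamard matrix of order $m=4$, and use the sensor directions. Then every $w_{ij}$ equals $1/4$, and $a_{il}=(4-l)/4$. If the eigenvalues sum to 4, $\mathbf S$ is a correlation matrix, and

$$u_l=\frac{4}{(4-l)^2}\sum_{j>l}\lambda_j,\qquad\mathrm{VRE}(l)=4u_l$$

**Table 1. Reconstruction Error Variances (Minimum in Bold)**

| section | eigenvalues | $q$ | $u_0$ | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|---|---|---|
| 4.1 | 2, 1, 0.5, 0.5 | 2 | 1 | **8/9** | 1 | 2 |
| 4.2 | 3, 0.4, 0.4, 0.2 | 1 | 1 | **4/9** | 3/5 | 4/5 |
| 4.3 | 3, 0.6, 0.2, 0.2 | 1 | 1 | 4/9 | **2/5** | 4/5 |

**4.1. The Printed Subscript.** The noise eigenvalues are equal, so the original first condition holds. The printed second condition concerns $l=1$ and reads $\lambda_1\ge0.5(1+3/2)=1.25$, which is true. Yet the minimum is at $l=1$, not at $q=2$. The corrected condition fails, since $\lambda_2=1$.

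**4.2. Moderately Unequal Noise.** Here $\lambda_4/\lambda_2=1/2$. The original first condition fails at $l=2$, where it requires a ratio of at least $2/3$. Theorem 2 requires only $2/5$, and it correctly places the minimum at $q=1$.

**4.3. Strongly Unequal Noise.** Here $\lambda_4/\lambda_2=1/3<2/5$, and the VRE retains one PC too many.

The same construction shows that the factor 2 in remark 3 cannot be increased. Let $m\ge4$ be a power of 2, and take $q=1$, $\lambda_3=\cdots=\lambda_m>0$, and $\lambda_1\ge\lambda_2=c\lambda_m$. By eq 4, $\mathrm{VRE}(2)<\mathrm{VRE}(1)$ whenever $c>1+(m-1)/(m-2)$. This threshold tends to 2 as $m$ grows.

## 5. Conclusions

The consistency theorems for the VRE follow from the sign of the bracket in eq 4. The identity recovers the theorem for equal noise variances and strengthens the corrected theorem for unequal ones. Noise eigenvalues within a factor of 2 of one another never make additional PCs advantageous. The signal condition is still required to exclude too few PCs.

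## Nomenclature

$a_{il}$ = squared length of the residual part of $\xi_i$
$k,l,n$ = numbers of PCs retained
$m$ = number of variables
$N$ = number of samples
$\mathbf p_j$ = eigenvector of $\mathbf S$
$q$ = true number of PCs
$\mathbf S$ = covariance or correlation matrix
$u_{il}$ = reconstruction error variance along $\xi_i$
$w_{ij}$ = squared component of $\xi_i$ along $\mathbf p_j$

*Greek Letters*

$\lambda_j$ = eigenvalue of $\mathbf S$
$\mu_n$ = weighted mean of the eigenvalues discarded by a model with $n$ PCs
$\xi_i$ = fault direction

## Appendix A

**Proof of Theorems 1 and 2.** Fix a direction, and use eq 5 to bound the brackets in eq 4.

For $l>q$, either $a_l=0$ and $u_l=+\infty$, or eq 4 applies with $(k,n)=(q,l)$. In the latter case every bracket is at most

$$\lambda_{q+1}-\Big(1+\frac{a_q}{a_l}\Big)\lambda_m\tag{7}$$

For $l<q$ and $a_q>0$, eq 4 applies with $(k,n)=(l,q)$, and every bracket is at least

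$$\lambda_q-\Big(1+\frac{a_l}{a_q}\Big)\lambda_{q+1}\tag{8}$$

The conditions of Theorem 2 say that (7) is nonpositive and (8) is nonnegative. Each gives $u_l\ge u_q$, and summing over the directions proves Theorem 2.

In Theorem 1, $\lambda_{q+1}=\lambda_m=\sigma^2$ and $\lambda_q=\bar\lambda_q+\sigma^2$. Then (7) equals $-\sigma^2a_q/a_l\le0$, which gives part 1, and (8) equals $\bar\lambda_q-\sigma^2a_l/a_q$, which gives part 2. QED

## Appendix B

**Proof of the Corollary.** We have $a_{iq}/a_{il}\ge1$ for $l>q$ with $a_{il}>0$, and $a_{il}/a_{iq}\le1/h$ for $l<q$. By eq 6, (7) is therefore strictly negative and (8) is strictly positive.

Fix $l\ne q$ and put $j=\max(l,q)$. Appendix A gives $u_{il}\ge u_{iq}$ for every sensor, and the inequality is strict when $w_{ij}>0$. Such a sensor exists because $\mathbf p_j\ne\mathbf 0$. Since $\mathrm{VRE}(q)$ is finite, $\mathrm{VRE}(l)>\mathrm{VRE}(q)$.

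The ordered eigenvalues of a symmetric matrix depend continuously on the matrix. So does the projector on the last $m-q$ eigenvectors, at any matrix with $\lambda_q>\lambda_{q+1}$.⁸ The $a_{iq}$ are the diagonal entries of this projector. Hence $h>0$ and eq 6 hold throughout a neighborhood of $\mathbf S$, and almost surely this neighborhood contains $\hat{\mathbf S}_N$ for all large $N$. QED

## Literature Cited

(1) Wax, M.; Kailath, T. Detection of signals by information theoretic criteria. *IEEE Trans. Acoust. Speech Signal Process.* **1985**, *33*, 387−392.

(2) Bai, Z.; Choi, K. P.; Fujikoshi, Y. Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Stat.* **2018**, *46*, 1050−1076.

(3) Wold, S. Cross-validatory estimation of the number of components in factor and principal components models. *Technometrics* **1978**, *20*, 397−405.

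(4) Russo, S.; Li, G.; Villez, K. Automated model selection in principal component analysis: A new approach based on the cross-validated ignorance score. *Ind. Eng. Chem. Res.* **2019**, DOI: 10.1021/acs.iecr.9b00642.

(5) Qin, S. J.; Dunia, R. Determining the number of principal components for best reconstruction. *J. Process Control* **2000**, *10*, 245−250.

(6) Valle, S.; Li, W.; Qin, S. J. Selection of the number of principal components: The variance of the reconstruction error criterion with a comparison to other methods. *Ind. Eng. Chem. Res.* **1999**, *38*, 4389−4401.

(7) Mnassri, B.; El Adel, E. M.; Ouladsine, M. Analysis and comparison of an improved unreconstructed variance criterion to other criteria for estimating the dimension of PCA model. *J. Process Control* **2016**, *44*, 207−223.

(8) Kato, T. *Perturbation Theory for Linear Operators*, 2nd ed.; Springer: Berlin, 1976; Chapter II, section 5.
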